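# Transmission of information via the defocusing Ablowitz–Ladik equation: The Gaussian input rate of a long low-noise link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplifier noise changes soliton velocities, and the resulting jitter has been the obstacle to computing how much information a dense soliton gas carries through an optical fiber. We carry out this computation for the defocusing Ablowitz–Ladik lattice, the integrable sampled form of the nonlinear Schrödinger equation with normal dispersion. In the canonical variables of the lattice, the input is white Gaussian with power $D$, and each of $N_a$ amplifiers along a length $L$ adds white Gaussian noise of variance $\sigma^2$. Fix $D$ and the amplifier spacing, and let $L\to\infty$ with $\sigma$ below a fixed negative power of $L$. We prove that the mutual information per sample of infinitely long frames is $\ln[\sqrt3(1+D)/(N_a\sigma^2Lg(D))]+o(1)$. Here $g$ is an explicit mean inverse participation ratio, with $g(D)\sim D/3$ for small $D$. In this regime the loss relative to the linear channel is $\ln L+O(1)$, and for small $D$ the Gaussian input rate decreases with power, even with an unrestricted receiver.

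## Introduction

Hasegawa and Tappert showed in 1973 that optical fibers support solitons, bright for anomalous dispersion and dark for normal dispersion [1]. In the latter case the field envelope obeys the integrable nonlinear Schrödinger equation (NLSE) $i\partial_su+u''-2|u|^2u=0$, where $s$ is distance and primes denote time derivatives.

A linear channel with Gaussian noise carries $\ln(1+\mathrm{SNR})$ nats per complex sample [2]. The standard rate estimates for fibers instead fall at high power, because of interference between channels [3] or mixing of signal and noise [4]. These estimates depend on the detection strategy, and do not show that information has been destroyed [5]. The general upper bound is still $\ln(1+\mathrm{SNR})$ [6]. At high SNR the mutual information has been calculated without dispersion, and with dispersion to leading order in the nonlinearity [7].

Kazakopoulos and Moustakas proposed a non-perturbative route [8]. They decomposed a white Gaussian input into solitons and related the noise in the eigenvalues to inverse participation ratios, which they evaluated numerically. Their estimate for bright solitons was independent of the input power. It left out the Gordon–Haus jitter [9] of the soliton positions, and they posed its inclusion as the remaining problem. They later expressed the low-noise rate through the noise covariance of all the scattering data, and found numerically that jitter reverses the growth with power [10].

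We obtain a closed formula, jitter included, for dark solitons on the Ablowitz–Ladik lattice [11]. A frame consists of $N$ samples $u_k\in\mathbb C$ on a ring, and
$$
\partial_s\alpha_k=i\rho_k^2(\alpha_{k+1}+\alpha_{k-1}),\qquad \alpha_k=\alpha(u_k)=\frac{u_k}{|u_k|}\sqrt{1-e^{-|u_k|^2}},\qquad \rho_k^2=1-|\alpha_k|^2. \tag{1}
$$
For small, slowly varying fields this reduces to the NLSE, up to a uniform phase rotation. The $u_k$ are canonical variables: $\partial_su_k=i\,\partial\mathcal H/\partial\bar u_k$, with $\mathcal H=2\,\mathrm{Re}\sum\alpha_k\bar\alpha_{k+1}$. The flow $F_s$ preserves volume and $\sum|u_k|^2$, and hence every white Gaussian law (compare [12]).

The input $u_{\rm in}$ has independent circular Gaussian samples of variance $D$. At $s=L_a,2L_a,\dots,L=N_aL_a$, an amplifier adds independent circular Gaussian noise of variance $\sigma^2$ to each $u_k$. The receiver sees the entire field $u_{\rm out}$ after the last amplifier.

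To state the result, put $\kappa(t)=t/(e^t-1)$ and
$$
G(P,P',t)=\kappa(t)PP'+\frac{1-\kappa(t)^2}{4t}(P-P')^2 .
$$
Let $u$ be one input sample, and set $t=|u|^2$ and $y=(1-|\alpha(u)|^2)/|1-\alpha(u)|^2$. Let $\eta,\eta'$ be two further independent copies of $|\alpha(u)|^2$. Define
$$
g=g(D)=\mathbb E\left[G(1,y,t)\,\frac{\eta\eta'}{\eta+y\eta'}\right]. \tag{2}
$$

**Theorem.** *There is an absolute constant $A$ such that, for fixed $D>0$ and $L_a>0$,*
$$
\lim_{L\to\infty}\ \sup_{0<\sigma\le L^{-A}}\ \limsup_{N\to\infty}\left|\frac{I(u_{\rm in};u_{\rm out})}{N}-\ln\frac{\sqrt3\,(1+D)}{N_a\sigma^2L\,g(D)}\right|=0. \tag{3}
$$
*Moreover, $g(D)/D\to1/3$ as $D\to0$.*

The accumulated nonlinearity diverges in this limit, and a typical soliton collides with of order $L$ others. We show that the linearized channel nevertheless splits into one $2\times2$ shear per soliton, and we compute the noise covariance of each.

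Our description of soliton positions follows Aggarwal's work on the Toda lattice [13], continued in [14]. In particular, Lemma 4 is the analogue of his scattering relation and velocity law. The Ablowitz–Ladik scattering shifts are discussed in [15]. The information rate requires, in addition, the derivative of the motion with respect to the input and the time average of each soliton's shape.

## Dark Solitons

We first consider an open chain. The samples $u_0,\dots,u_{n-2}$ obey (1), while $\alpha_{-1}=-1$ and $\alpha_{n-1}$ is fixed on the unit circle. The role of the hermitian Zakharov–Shabat operator is played by the unitary, five-diagonal $n\times n$ CMV matrix $\mathcal C$. We write $t_k=|u_k|^2$ and use three standard facts [16–18].

(a) States correspond diffeomorphically to measures $\mu=\sum_{m=1}^ne^{x_m}\delta_{z_m}$ with distinct $z_m=e^{i\theta_m}$, modulo a common shift of the $x_m$. The $z_m$ are the eigenvalues of $\mathcal C$, and fixing $\alpha_{n-1}$ fixes $\sum\theta_m$. The monic orthogonal polynomials of $\mu$ satisfy $\Phi_{k+1}=z\Phi_k-\bar\alpha_k\Phi_k^*$ and $\|\Phi_{k+1}\|=\rho_k\|\Phi_k\|$, where the star denotes the reversed polynomial. The squared moduli of the eigenvector entries form the doubly stochastic matrix
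$$
P_{km}=e^{x_m}|\Phi_k(z_m)|^2/\|\Phi_k\|^2 .
$$
We call $m$ a *soliton* and $P_{\cdot m}$ its *profile*. Its *center* $c_m$ is the leftmost maximum of the profile. We put $d_{lm}=|z_l-z_m|$ and call $\min_{l\ne m}d_{lm}$ the *gap*.

(b) For the bracket $\{u_k,\bar u_k\}=-i$ and $l,m<n$, one has $\{\theta_l,\theta_m\}=0$ and $\{\theta_l,x_m-x_n\}=\delta_{lm}$ [18, Eq. (1.23)]. Since $\mathcal H=-2\sum\cos\theta_m$, the $\theta_m$ are conserved, and
$$
x_m(s)=x_m(0)+2s\sin\theta_m,\qquad \prod_kd^2u_k=2^{1-n}\prod_{m<n}d\theta_m\,d(x_m-x_n). \tag{4}
$$

(c) Give each set $S$ of $k$ solitons the weight $\prod_{m\in S}e^{x_m}\prod_{l<m\in S}d_{lm}^2$. Let $\tau_k$ be the total weight, and let $\mathbf P_k,\mathbf E_k$ denote the resulting probability and expectation. Heine's formulas are
$$
\alpha_{k-1}=-\mathbf E_k\prod_{m\in S}(-\bar z_m),\qquad q(k):=\ln\|\Phi_k\|^2=\ln\frac{\tau_{k+1}}{\tau_k},\qquad t_k=q(k)-q(k+1). \tag{5}
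$$
The set $S$ is determinantal. With $\Pi$ the projection onto the sites $j<k$,
$$
\mathbf P_k(m\in S)=K_{km}:=\sum_{j<k}P_{jm},\qquad \mathrm{Cov}_k\Big(\sum_Sf_1,\sum_Sf_2\Big)=\mathrm{tr}\,\Pi f_1(\mathcal C)(1-\Pi)f_2(\mathcal C). \tag{6}
$$

A first consequence is that perturbations grow at most polynomially.

**Lemma 1.** *Suppose that the gap is at least $n^{-21}$, $\max|u_k|\le n^2$ and $|s|\le n$. Then the first two derivatives of $F_s$, of the change of coordinates $(\theta,x)\mapsto u$, and of its inverse are at most $n^C$, with $C$ absolute.*

*Proof.* The first two derivatives of $\ln\tau_k$ and $\alpha_{k-1}$ are combinations of $\mathbf P_k$-moments of polynomially bounded variables. Since $u_k=\alpha_k\sqrt{t_k/(1-e^{-t_k})}$, the derivatives of $u$ are polynomially bounded too.

Let $T$ be the Jacobian matrix and $\Omega$ the symplectic matrix. By (b), the symplectic form $T^{\mathsf T}\Omega T$ is a constant multiple of $\left(\begin{smallmatrix}B&-1\\1&0\end{smallmatrix}\right)$ for some matrix $B$. Its inverse is therefore polynomially bounded, and so is $T^{-1}=(T^{\mathsf T}\Omega T)^{-1}T^{\mathsf T}\Omega$. The chain rule and (4) give the rest, since the gap is conserved and $|\partial_su_k|\le C$. ∎

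Let $X_m=\partial u/\partial x_m$ and $g_m=\|X_m\|^2$. By (b), $4g_m=|\nabla\theta_m|^2$, so $g_m$ measures the sensitivity of the eigenvalue to noise. Differentiating the orthogonality relations, and using the reproducing kernel $\Phi_k^*/\|\Phi_k\|^2$ at the origin, we get
$$
\partial_{x_m}t_k=P_{km}-P_{k+1,m},\qquad |\partial_{x_m}\alpha_k|^2=\rho_k^2P_{km}P_{k+1,m}.
$$
In polar coordinates this gives
$$
|X_m(k)|^2=G(P_{km},P_{k+1,m},t_k)\le\tfrac14(P_{km}+P_{k+1,m})^2, \tag{7}
$$
where we used $1-t/2\le\kappa\le1$. Thus $g_m\le1$ is a lattice inverse participation ratio. Since $P$ is doubly stochastic, we also have $\|\sum v_mX_m\|\le\|v\|$ and $\sum_l|X_l\cdot X_m|\le1$.

From now on the $u_k$ are Gaussian and $\alpha_{n-1}$ is independent and uniform. Rotating $\mu$ by $\phi$ multiplies $\alpha_k$ by $e^{-i(k+1)\phi}$, which preserves this law. The next lemma follows from spectral averaging. Part (i) is of the type found in [19], and part (ii) is a Minami estimate, proved as in [20].

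**Lemma 2.** *(i) Fix $k$ and select $m$ with probability $P_{km}$. Put $y_j=P_{jm}/P_{j+1,m}$ for $j<k$, and $y_j=P_{j+1,m}/P_{jm}$ for $j\ge k$. Then $\theta_m$ is uniform, and the pairs $(y_j,t_j)$ are independent copies of $(y,t)$.*

*(ii) The mean number of pairs $l\ne m$ with $d_{lm}\le d$ is at most $Cn^2d$.*

*Proof.* Let $b_k=z\Phi_k/\Phi_k^*$, and let $f_k$ be the Schur function with parameters $\alpha_k,\dots,\alpha_{n-1}$. Khrushchev's formula [16, Sec. 9.2] reads
$$
\sum_mP_{km}\frac{z_m+z}{z_m-z}=\frac{1+b_kf_k}{1-b_kf_k}.
$$
The phase $\Theta_k(\theta)$ of $b_kf_k$ thus increases by $2\pi n$ around the circle. The eigenvalues solve $\Theta_k\in2\pi\mathbb Z$, and $P_{km}=1/\Theta_k'(\theta_m)$.

A common rotation of $\alpha_k,\dots,\alpha_{n-1}$ preserves the law and adds a constant to $\Theta_k$. Averaging over this rotation turns $\sum_mP_{km}\#\{l:\theta_l\in(\theta_m,\theta_m+d]\}$ into
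$$
\int\frac{d\theta}{2\pi}\left\lfloor\frac{\Theta_k(\theta+d)-\Theta_k(\theta)}{2\pi}\right\rfloor\le\frac{nd}{2\pi}.
$$
Summing over $k$ proves (ii).

For fixed $\theta$, the variables $\zeta_j=\alpha_jb_j(e^{i\theta})$, $j\le n-2$, are independent copies of $\alpha(u)$. The recursion gives $P_j/P_{j+1}=(1-|\zeta_j|^2)/|1-\zeta_j|^2$. Averaging over $\alpha_{n-1}$ turns $\sum_mP_{km}(\cdot)$ into $\int\frac{d\theta}{2\pi}(P_k/P_{n-1})(\cdot)$. This tilts each $\zeta_j$ with $j\ge k$ by its Poisson kernel $P_j/P_{j+1}$. At fixed $|\zeta_j|$, that kernel is the derivative of a Möbius involution of the circle. Its reciprocal under the tilted law therefore has the untilted law of the kernel, which proves (i). ∎

In particular,
$$
\mathbb E\sum_m\sqrt{P_{km}P_{jm}}=(\mathbb E\sqrt y)^{|k-j|},\qquad \mathbb E\sqrt y<(\mathbb Ey)^{1/2}=1, \tag{8}
$$
so the solitons are exponentially localized.

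We can also find the mean of $g_m$. Put $\beta=1/D$. The variable $y$ is the real part of $(1+\alpha)/(1-\alpha)$, and integrating out the imaginary part gives it a density proportional to $y^{\beta-1}(1+y)^{-2\beta-1}$. Hence $y$ is a ratio $\Gamma_\beta/\Gamma_{\beta+1}$ of independent gamma variables, and $\mathbb E\ln y=-D$. Since $\eta$ is Beta$(1,\beta)$, the product $\eta\Gamma_{\beta+1}$ has the law of $\Gamma_1$. So $1+y/\eta$ has the law of $1/\eta$, and therefore so does $1+y_1+y_1y_2+\cdots$ (an identity of [21]).

As the ends recede from $k$, the variable $1/P_{km}$ in Lemma 2 thus tends to $1/\eta'+y_k/\eta$. By (7),
$$
n^{-1}\,\mathbb E\sum_mg_m\to g(D). \tag{9}
$$

Finally, write $\eta=1-e^{-DE}$ and $\eta'=1-e^{-DE'}$, with $E,E'$ standard exponentials. The integrand in (2) is at most $D(1+y)\max(E,E')/4$, and $y\to1$ in $L^1$ as $D\to0$. Therefore $g/D\to\mathbb E[EE'/(E+E')]=1/3$. This proves the last assertion of the theorem, and agrees with the linear dependence on $D$ seen numerically in [8].

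## Soliton Jitter

We take $n=\lceil L\ln^2L\rceil$ and $r=\lceil\ln^5n\rceil$. A quantity is *negligible* if it is $O(e^{-cr})$, and $\tilde O$ hides powers of $\ln n$. Constants may depend on $D$ and $L_a$. Except in derivatives and integrals, $s$ is $0$ or an amplifier position.

In the variables $u$, the vector field (1) couples nearest neighbors and is bounded, together with all its derivatives. Gronwall's inequality with exponential weights gives
$$
|\partial u_k(s)/\partial u_j(s')|\le e^{C|s-s'|-|k-j|}. \tag{10}
$$
It also gives a *light cone* of width $\ell=C_0L$, for large $C_0$. Suppose two chains, open or periodic, have the same equations, data and added noise within distance $\ell$ of $k$. Then their fields differ by at most $e^{-\ell/4}$ within distance $\ell/2$ of $k$. By Duhamel's formula, their derivatives (10) at $k$ differ by at most $e^{-L-|k-j|/2}$.

At distance at least $\ell$ from its ends, the open chain therefore agrees, up to negligible errors, with the ring solution having the same data. The ring solution is white Gaussian at every $s$. For an interval of such sites that starts at an even site, take the ring coefficients and replace the two that join the interval to its complement by their phases. We call the resulting matrix a *box*. Up to a common phase, which affects neither eigenvalues nor profiles, it has the law of Lemma 2.

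The *depth* of $m$ is the distance of $c_m(0)$ from the nearer end. We write $Q_p(k,s)=\sum_lK_{kl}(s)z_l^p=\sum_{j<k}(\mathcal C(s)^p)_{jj}$.

**Lemma 3.** *With probability $1-O(n^{-15})$, the following hold for all $s$.*

*(i) The gap is at least $n^{-20}$, and every arc of length $d$ contains $\tilde O(nd+\sqrt n)$ eigenvalues. Also $t_k(s)\le r$ if $s=0$ or if $k$ is at least $\ell$ from the ends.*

*(ii) $P_{km}(s)$ is negligible for $|k-c_m(0)|>\ell/2$. If $s=0$ or $m$ has depth at least $2\ell$, it is negligible for $|k-c_m(s)|>r$.*

*(iii) Let $m$ have depth at least $2\ell$, and let a box contain all sites within $2r$ of $c_m(s)$. Then the eigenpair of $m$ is negligibly close to one of the box. Different solitons give different eigenpairs.*

*(iv) For $k,k'$ at least $2\ell$ from the ends and $1\le p\le\sqrt n$,*
$$
q(k,s)-q(k',0)=-D(k-k')+\tilde O(\sqrt n),\qquad Q_p(k,s)-Q_p(k',0)=\frac{is\,\delta_{p1}}{1+D}+\tilde O(\sqrt{pn}).
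$$

*Proof.* Lemma 2(ii) gives the gap bound for the initial chain and all boxes simultaneously. By (8), their profiles are at most $e^{-c|k-c_m|}$ beyond distance $r$ from the center. Changing one coefficient is a perturbation of rank at most two, which changes the count in an arc by $O(1)$. McDiarmid's inequality and Gaussian tails then complete (i).

By (4) and (6), $|\partial_sP_{km}|\le C\sum_{|j-k|\le2}P_{jm}$. Gronwall's inequality gives the first claim of (ii). An eigenvector of depth at least $2\ell$ is then an approximate eigenvector of the largest box, with negligible error. Because of the gap, it is negligibly close to a true one. This proves the rest of (ii). The same argument now applies to smaller boxes, and orthogonality makes the correspondence injective. This proves (iii).

For (iv), the increments in $k$ are $-t_k$ and $(\mathcal C^p)_{kk}$, with means $-D$ and $0$ for white Gaussian data. With $f=i\bar z-iz=2\sin\theta$, the derivatives in $s$ are $f(\mathcal C)_{kk}$ and $\mathrm{Cov}_k(\sum_Sz^p,\sum_Sf)$. By (6), these are bounded functions of $O(p)$ neighboring samples. Rotation invariance makes their means vanish, except for the term $i\,\mathrm{Cov}_k(\sum_Sz,\sum_S\bar z)=i\rho_{k-1}^2$, whose mean is $i/(1+D)$.

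For the ring solution, Bernstein's inequality shows that a sum of any of these quantities over an interval is within $\tilde O(\sqrt{pn})$ of its mean, except with negligible probability. Use this to compare the values at $(k,s)$ and $(k',0)$ with their averages over the sites at least $2\ell$ from the ends. Then integrate the derivative of the average from $0$ to $s$. By Fubini's theorem and Markov's inequality, the distances at which concentration fails contribute negligibly to the integral. ∎

We work on this event, and restrict expectations to it. Since $P$ is doubly stochastic, an interval of $W\ge r$ sites contains $O(W)$ centers of localized solitons. Covering by $O(n/W)$ boxes of length $O(W)$ and using Lemma 2(ii), we obtain, for solitons of depth at least $2\ell$ and $d\ge n^{-20}$,
$$
\mathbb E\,\#\{l\ne m:\ |c_l(s)-c_m(s)|\le W,\ d_{lm}\le d\}\le CnWd. \tag{11}
$$

Write $l\prec_sm$ if $c_l(s)<c_m(s)$, with ties broken by a fixed labeling. Crossings are recorded by $\chi_{ml}=\mathbf 1[l\prec_sm]-\mathbf 1[l\prec_0m]$. Call a set $S$ *typical* for $m$ if it contains every soliton centered below $c_m-4r$ and none centered above $c_m+4r$. If $m$ has depth at least $4\ell$, there are $e^{O(r)}$ typical sets. By (6), the other sets have negligible total $\mathbf P_k$-probability when $|k-c_m|\le2r+2$.

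**Lemma 4.** *Every soliton of depth at least $4\ell$ satisfies*
$$
c_m(s)-c_m(0)=-\frac{2s\sin\theta_m}{1+D}+\tilde O(n^{2/3}).
$$

*Proof.* Put $k=c_m(s)$. For $m\notin S$,
$$
\frac{\mathbf P_{k+1}(S\cup\{m\})}{\mathbf P_k(S)}=e^{x_m-q(k)}\prod_{l\in S}d_{ml}^2 .
$$
Both $\mathbf P_{k+1}(m\in S)$ and $\mathbf P_k(m\notin S)$ are at least $P_{km}\ge1/n$. So the numerator is at least $e^{-Cr}$ for some typical $S$, and the denominator is at least $e^{-Cr}$ for some typical $S$. Typical sets differ from $\{l\prec_sm\}$ in $O(r)$ elements. Hence
$$
x_m(s)-q(c_m(s),s)+\sum_{l\prec_sm}\ln d_{ml}^2=O(r\ln n).
$$
Subtracting the same relation at $s=0$ gives
$$
2s\sin\theta_m+D\,(c_m(s)-c_m(0))+\sum_l\chi_{ml}\ln d_{ml}^2=\tilde O(\sqrt n). \tag{12}
$$

Let $\Lambda(\theta)=\ln|1-(1-\Delta)e^{i\theta}|^2=-2\sum_{p\ge1}(1-\Delta)^p\cos(p\theta)/p$, with $n^{-1/3}\le\Delta\le\frac12$. We have $\sum_{l\prec_sm}z_l^p=Q_p(c_m(s),s)+O(r)$, and the terms with $p>\sqrt n$ are negligible. Lemma 3(iv) therefore yields
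$$
\begin{aligned}
\sum_l\chi_{ml}\Lambda(\theta_m-\theta_l)&=-\frac{2s\sin\theta_m}{1+D}+\tilde O(n\Delta+n^{1/2}\Delta^{-1/2}),\\
\sum_l\chi_{ml}\Lambda'(\theta_m-\theta_l)&=-\frac{2s\cos\theta_m}{1+D}+\tilde O(n\Delta+n^{1/2}\Delta^{-3/2}).
\end{aligned} \tag{13}
$$
Moreover $|\ln d_{ml}^2-\Lambda(\theta_m-\theta_l)|\le2\Delta+\ln(1+\Delta^2/d_{ml}^2)$. By Lemma 3(i), this sums over $l\neq m$ to $\tilde O(n\Delta)$. Take $\Delta=n^{-1/3}$ and substitute in (12). ∎

We now turn to the derivative of the motion. Changing $\theta_m$ at fixed $x$ displaces distant solitons, and we compensate for this as follows. With $\gamma_{ml}=\cot\frac{\theta_m-\theta_l}2$, let
$$
Y_m(s)=\partial_{\theta_m}-\Big(\sum_{l\prec_sm}\gamma_{ml}\Big)\partial_{x_m}-\sum_{l\succ_sm}\gamma_{ml}\,\partial_{x_l}
$$
in the coordinates $(\theta,x(s))$. We use the same symbol for the corresponding derivative of $u(s)$. By (4), the derivative of $u(s)$ along $Y_m(0)$ is exactly
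$$
Y_m^s=Y_m(s)+A_m(s)X_m(s)-\sum_{l\ne m}\chi_{ml}\gamma_{ml}X_l(s),\qquad A_m(s)=2s\cos\theta_m+\sum_{l\ne m}\chi_{ml}\gamma_{ml}. \tag{14}
$$
Say that $l$ *meets* $m$ if, at some $s$, their centers are within $4r$ or their initial order is reversed. Put
$$
a_m=\frac{2D\cos\theta_m}{1+D}.
$$

**Lemma 5.** *Outside a set of mean size $O(L)$, every soliton $m$ has depth at least $6\ell$, satisfies $|\cos\theta_m|\ge n^{-1/200}$, and obeys, for all $s$,*
$$
\sum_{l\text{ meets }m}d_{ml}^{-2}\le2n^{9/5},\qquad A_m(s)=sa_m+\tilde O(n^{9/10}),\qquad \|Y_m^s-sa_mX_m(s)\|=\tilde O(n^{9/10}).
$$

We call these solitons *good*.

*Proof.* The first two requirements exclude $O(L)$ solitons on average. Take $\Delta=n^{-1/5}$. Direct computation gives $|\gamma_{ml}-\Lambda'(\theta_m-\theta_l)|\le Ch(d_{ml})$, where $h(d)=\min(d^{-1},\Delta^2d^{-3})$.

If $l$ meets $m$, then $l$ has depth at least $4\ell$, and Lemma 4 gives $|c_l(0)-c_m(0)|=\tilde O(nd_{ml}+n^{2/3})$. Applying (11) on dyadic scales $d$, and summing over $m$ of depth at least $6\ell$, we find
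$$
\mathbb E\sum_m\sum_{l\text{ meets }m}h(d_{ml})\le\sum_{d}h(d)\,\tilde O\big(n(nd+n^{2/3})d\big)=\tilde O(n^{9/5}).
$$
Discard those $m$ whose inner sum exceeds $n^{9/10}$. Their mean number is $\tilde O(n^{9/10})$. The first estimate follows for the others, and (13) gives the second. The last sum in $Y_m^s$ has norm $O(n^{9/10})$ by the first estimate.

It remains to bound $Y_m(s)$. Write $\varepsilon_l=\mathbf 1[l\in S]$. The derivative along $Y_m(s)$ of the logarithm of the weight of $S$ is
$$
\Xi=-\sum_{l\prec_sm}\gamma_{ml}\,\varepsilon_m(1-\varepsilon_l)-\sum_{l\succ_sm}\gamma_{ml}\,\varepsilon_l(1-\varepsilon_m).
$$
Each term requires $S$ to contain the right member of a pair and omit the left one. This has negligible $\mathbf P_k$-probability unless both centers are within $r+1$ of $k$. Thus $\mathbf E_k|\Xi|=\tilde O(n^{9/10})$ for $O(r)$ values of $k$, and it is negligible for the others.

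By (5), the variations satisfy $|\delta\ln\tau_k|\le\mathbf E_k|\Xi|$ and $|\delta\alpha_{k-1}|\le1+2\mathbf E_k|\Xi|$. We also have $|\delta u_k|\le C(1+|u_k|)|\delta\alpha_k|+C|\delta t_k|$. Finally, $\sum_kt_k(s)=q(0,s)-q(n-1,s)=\tilde O(n)$, because $|\partial_sq|\le2$. Together these give $\|Y_m(s)\|=\tilde O(n^{9/10})$. ∎

The shape of a soliton fluctuates as it travels, so we need the average of $g_m(s)$ along the fiber. A change of order $1/L$ in $\theta_m$ can be made invisible at one amplifier while it moves the soliton through many samples at another. This motion is a double commutation, whose ergodicity was used for KdV in [22].

**Lemma 6.** *Let $m$ be a uniformly chosen soliton. For each $\epsilon>0$, we have $\mathbb E[(g_m(s)-g)(g_m(s')-g)]\to0$, uniformly over $s'-s\ge\epsilon L$.*

*Proof.* Let $g_m^\lambda$ be the value of $g_m$ after $x_m$ is increased by $\lambda$. Writing $K_k=K_{km}$, this multiplies $\tau_k$ by $1+(e^\lambda-1)K_k$. Hence
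$$
K_k\mapsto\frac{e^\lambda K_k}{1+(e^\lambda-1)K_k},\qquad t_k\mapsto t_k-\nabla^2\ln\big(1+(e^\lambda-1)K_k\big), \tag{15}
$$
where $\nabla^2$ is the forward second difference in $k$. By Lemmas 2(i) and 3(iii), the function $\lambda\mapsto g_m^\lambda(s)$ converges in law, locally uniformly in $\lambda$ and uniformly in $s$. Its limit $g^\lambda$ is obtained from (7), (15) and the two-sided sequence of Lemma 2(i), with the selected site moved to $0$.

We claim that $T^{-1}\int_0^Tg^\lambda d\lambda$ tends almost surely to a constant $g_*$. Extend the left half of that sequence to an i.i.d. sequence $(y_j,t_j)_{j\in\mathbb Z}$. Put $p_0=1$, $p_j=y_jp_{j+1}$ and $B_k=\sum_{j<k}p_j$. Let $\hat g(x)$ be the sum over $k$ of (7), computed from $K_k=e^xB_k/(1+e^xB_k)$ and $t_k-\nabla^2\ln(1+e^xB_k)$.

As $\lambda\to\infty$, the profile (15) leaves the right half line. Thus $g^\lambda-\hat g(x)\to0$, where $e^x=(e^\lambda-1)P_0$. The integrals of $\hat g$ over the intervals $[-\ln B_{k+1},-\ln B_k]$ form a stationary ergodic sequence. So do the lengths of these intervals, which have mean $D$. The ergodic theorem proves the claim.

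Let $\nu$ be the unrestricted joint law of the state, a uniform $m$, and a site $k$ chosen with probability $P_{km}(s)$. Define a map $\mathcal T_\delta$ that replaces $\theta_m$ by $\theta_m+\delta$, fixes the data of the other solitons, and shifts $x_m$ so that $K_{k+1,m}(s)$ is unchanged. (For $k=n-1$ take the identity.) The shift does not depend on $x_m$, so $\mathcal T_\delta$ preserves $d\theta\,dx$. By (4) and (5), the density of $\nu$ with respect to this measure is proportional to
$$
P_{km}(s)\,\big(\tau_1\tau_{n-1}/\tau_n\big)^{-1/D}, \tag{16}
$$
with the $\tau$'s evaluated at distance $0$.

Fix $T$ and take $\delta$ uniform in $[0,T/L]$ or in $[-T/L,0]$. Let $\omega_l$ be the resulting change in $\ln d_{ml}^2$. With probability tending to one:

- $m$ is good and $P_{km}(s)\ge n^{-1/100}$.
- $\sum_l|\omega_l|\le\ln^4n$. Indeed, the average of $|\omega_l|$ over $\delta$ is at most $C\ln(1+T/(Ld_{ml}))$, so the sum has mean $O(\ln^3n)$ by Lemma 2(ii).
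- Every $l$ initially centered within $r$ of the right end has $d_{ml}\ge n^{-1/2}$, by Lemma 3(i).

Assume these conditions. At distance $s''\in\{s,s'\}$, let $\lambda(s'')$ be the change in $x_m(s'')$ plus $\sum_{l\prec_{s''}m}\omega_l$. Sets without $m$ keep their weight. The logarithmic weight of a typical set containing $m$ changes by $\lambda(s'')+\tilde O(n^{-1/10})$, by Lemma 5. For an atypical set the error is at most $\ln^4n$, so these sets remain negligible.

Since $K_{k+1,m}(s)$ is unchanged, $\lambda(s)=\tilde O(n^{-1/10})$. Taylor expansion and Lemma 5 give
$$
\lambda(s')-\lambda(s)=\delta\,\big(A_m(s')-A_m(s)\big)+O(\delta^2n^{9/5})=\delta(s'-s)a_m+\tilde O(n^{-1/10}).
$$
Within $2r$ of $c_m(s'')$, the profile and the $t_j$ therefore change as in (15) with $\lambda=\lambda(s'')$, up to $\tilde O(n^{-1/10})$. Outside this window the profile stays negligible, because $K_j$ is monotone in $j$. Consequently $g_m(s)$ changes by $o(1)$, while $g_m(s')$ becomes $g_m^{\delta(s'-s)a_m}(s')+o(1)$.

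The density (16) changes by a factor $1+o(1)$. We have just shown this for $P_{km}(s)$. For $\tau_1$ it holds because $P_{0m}(0)$ is negligible and $x_m(0)$ changes by $O(\ln^4n)$. The ratio $\tau_{n-1}/\tau_n$ is multiplied by $\sum_{l\ne m}P_{n-1,l}(0)e^{-\omega_l}$ plus a negligible term, which is $1+o(1)$ by the last two conditions. So, on average over $\delta$, the map $\mathcal T_\delta$ changes $\nu$ by $o(1)$ in total variation.

Let $f$ be either $\mathbf 1[\pm a_m>0]$ or $(g_m(s)-g)\mathbf 1[\pm a_m>0]$, and give $\delta$ the matching sign. Then
$$
\mathbb E[f\,g_m(s')]=\mathbb E\left[f\,\frac1{T'}\int_0^{T'}g_m^\lambda(s')\,d\lambda\right]+o(1),\qquad T'=\frac{T(s'-s)|a_m|}L\ge T\epsilon|a_m| .
$$
Letting $L\to\infty$ and then $T\to\infty$ shows that $\mathbb E[f(g_m(s')-g_*)]\to0$. The first choice of $f$, together with (9), gives $g_*=g$. The second choice proves the lemma. ∎

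## Optical Fiber Information Rate

We first compute the determinant of the linearized noise covariance in the open chain. Let $J_s$ be the real Jacobian matrix of $F_s$, and let $\langle\cdot\rangle$ denote the average over amplifiers. Noise added at $s$ is propagated by $J_LJ_s^{-1}$. Since $J_s$ is symplectic, the normalized covariance $J_L\langle J_s^{-1}J_s^{-\mathsf T}\rangle J_L^{\mathsf T}$ has the same determinant as $\mathcal G=\langle J_s^{\mathsf T}J_s\rangle$.

**Lemma 7.** *As $L\to\infty$,*
$$
\frac1{2(n-1)}\,\mathbb E\ln\det\mathcal G=\ln\frac{LDg}{\sqrt3\,(1+D)}+o(1).
$$

*Proof.* By (10), $|\ln\det\mathcal G|\le CnL$, so we may restrict to the event of Lemma 3. Parametrize initial tangent vectors as $\sum_m\big(v_mX_m(0)+w_mY_m(0)/L\big)$, with $v_n=0$ and $\sum w_m=0$. By (4), this parametrization has determinant $(2L)^{1-n}n^{O(1)}$. In it, $\mathcal G$ becomes the quadratic form
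$$
\mathcal Q(v,w)=\Big\langle\Big\|\sum_m\big(v_mX_m(s)+w_mY_m^s/L\big)\Big\|^2\Big\rangle,
$$
and
$$
\ln\det\mathcal G=\ln\det\mathcal Q+2n\ln(2L)+O(\ln n). \tag{17}
$$
By Lemma 1, the eigenvalues of $\mathcal Q$ lie in $[n^{-C},n^C]$. We compare $\mathcal Q$ with
$$
\mathcal Q_0(v,w)=\sum_{m\text{ good}}\big\langle g_m(s)\,(v_m+a_mw_ms/L)^2\big\rangle .
$$
A good profile falls from at least $1/(3r)$ to a negligible value within $r+1$ sites, and $t_k\le r$ there. By (7), $g_m(s)\ge cr^{-4}$. The eigenvalues of $\mathcal Q_0$ thus lie in $[cr^{-4}n^{-1/100},C]$.

Consider the difference of the two expressions on the coordinates of good solitons. By Lemma 5, replacing $Y_m^s$ by $sa_mX_m(s)$ changes the linear map inside $\mathcal Q$ by $\tilde O(n^{2/5})$ in Hilbert–Schmidt norm. The new map has bounded operator norm, so $\mathcal Q$ changes by $\tilde O(n^{9/10})$ in trace norm.

What remains are off-diagonal entries, bounded by a constant times $O_{lm}=\langle|X_l\cdot X_m|\rangle$. We have $\sum_lO_{lm}\le1$. Up to a negligible error, $O_{lm}$ is at most the fraction of amplifiers at which $|c_l-c_m|\le3r$.

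If $|\sin\theta_l-\sin\theta_m|\ge n^{-1/5}$, this fraction is $\tilde O(n^{-2/15})$ by Lemma 4. Otherwise, $d_{lm}\le n^{-1/10}$ or $|\cos\frac{\theta_l+\theta_m}2|\le n^{-1/10}$. At each $s$, the mean number of such pairs within distance $3r$ is $\tilde O(n^{9/10})$. This follows from (11) in the first case, and from the rotation invariance of boxes of length $O(r)$ in the second. Hence $\mathbb E\sum_{l\ne m}O_{lm}^2=\tilde O(n^{9/10})$.

The whole difference therefore has mean trace norm $\tilde O(n^{19/20})$. On average, only $\tilde O(n^{97/100})$ of its eigenvalues exceed $n^{-1/50}$ in modulus. So $\mathcal Q=(1+o(1))\mathcal Q_0$ on a common subspace of mean codimension $O(L)$. By eigenvalue interlacing,
$$
\mathbb E\,|\ln\det\mathcal Q-\ln\det\mathcal Q_0|=O(L\ln n)+o(n)=o(n). \tag{18}
$$

The $m$th block of $\mathcal Q_0$ has determinant $a_m^2M_m$, where
$$
M_m=\langle g_m\rangle\langle g_ms^2/L^2\rangle-\langle g_ms/L\rangle^2=\tfrac12\big\langle\!\big\langle g_m(s)g_m(s')(s-s')^2/L^2\big\rangle\!\big\rangle .
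$$
Lemma 6 gives $\langle g_m(s/L)^j\rangle\to g/(j+1)$ in mean square. Thus $M_m\to g^2/12$ in probability.

The logarithms are uniformly integrable on good solitons. Indeed, $M_m\le1$, and Jensen's inequality gives $\ln M_m\ge-C-C\langle|\ln g_m|\rangle$. In a box, $g_m\ge\kappa(t_k)P_{km}P_{k+1,m}$ for every $k$. Apply this next to the selected site of Lemma 2(i). The laws of $t$, $y$ and $\eta$ then bound $\mathbb E\ln^2g_m$ uniformly. The bound transfers to good solitons by Lemma 3(iii) and $g_m\ge cr^{-4}$.

Since $\theta_m$ is uniform, $\ln|a_m|$ is square integrable, with mean $\ln\frac D{1+D}$. Therefore
$$
\frac1{2n}\,\mathbb E\ln\det\mathcal Q_0\to\ln\frac{Dg}{\sqrt{12}\,(1+D)} .
$$
Equations (17) and (18) complete the proof. ∎

To pass to the nonlinear channel we need a continuity property of the differential entropy $H$.

**Lemma 8.** *Let $\xi\in\mathbb C^N$ be standard circular Gaussian and independent of $(B,e,U)$, where $B,e\in\mathbb C^N$ have finite second moments. For $0<\delta<1$,*
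$$
\big|H(B+e+\xi\,|\,U)-H(B+\xi\,|\,U)\big|\le2N\ln\frac1{1-\delta}+C_\delta\sum_k\mathbb E\ln(1+|e_k|^2).
$$

*Proof.* Split $\xi=\sqrt{1-\delta}\,\xi'+\sqrt\delta\,\xi''$ into independent parts. Data processing and subadditivity give
$$
I(B+e;B+e+\xi\,|\,U)\le I(B;B+\sqrt{1-\delta}\,\xi'\,|\,U)+\sum_kI(e_k;e_k+\sqrt\delta\,\xi_k'').
$$
The first term on the right is at most $I(B;B+\xi\,|\,U)+N\ln\frac1{1-\delta}$.

Each term of the sum is at most the mean relative entropy of the conditional output law with respect to any fixed density. Choose the mixture of the density of $\sqrt\delta\,\xi''_k$, with weight $1-\delta$, and $\delta/[\pi(\delta+|z|^2)^2]$, with weight $\delta$. Use the first component when $|e_k|^2\le\delta$ and the second otherwise. The resulting bound is $\ln\frac1{1-\delta}+C_\delta\mathbb E\ln(1+|e_k|^2)$. Exchanging $B$ and $B+e$ gives the reverse inequality. ∎

*Proof of the theorem.* On the ring, put $Z=(u_{\rm out}-F_Lu_{\rm in})/\sigma$, and write the amplifier noises as $\sigma\xi_s$. Divide the ring into blocks of $n-1$ sites and a remainder of fewer than $n$ sites. Make each block an open chain with an independent uniform boundary phase. Let $Z^0=\sum_sJ_LJ_s^{-1}\xi_s$ on each block, and $Z^0=\xi_L$ on the remainder. Both $Z$ and $Z^0$ equal $\xi_L$ plus a term independent of $\xi_L$. We estimate $e=Z-Z^0$.

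Consider one block, driven by the same noise. With probability $1-O(n^{-18})$, its gap is at least $n^{-20}$, and all its input samples and entries of $\xi_s$ are at most $n$ in modulus. Pull the noisy state back to distance $0$ by $F_{-s}$. By Lemma 1, each amplifier moves the pulled-back state by at most $n^C\sigma$. The eigenvalues are Lipschitz in $u$, so for large $A$ the hypotheses of Lemma 1 persist by induction. Taylor's formula then shows that the amplifier at $s$ moves this state by $\sigma J_s^{-1}\xi_s+O(n^C\sigma^2)$. The normalized output deviation of the block is thus $Z^0+O(n^C\sigma)$, and $\|Z^0\|\le n^C$. All exponents here are absolute, and we fix $A$ so that $n^C\sigma\to0$.

For both the ring and the block, the normalized deviation is the average over $\lambda\in[0,1]$ of the linear response about the trajectory with noise $\lambda\sigma\xi_s$. The bound (10) and the light cone therefore apply to it uniformly in $\sigma$. By (10), the exceptional event contributes $O(Ln^{-9})$ to $\mathbb E\ln(1+|e_k|^2)$. By the light cone, this expectation is $o(1)$ when $k$ is more than $\ell$ from the ends of its block.

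For any other $k$, the same argument with a block centered at $k$ bounds $Z_k$, and gives $\mathbb E\ln(1+|e_k|^2)=O(\ln n)$. These sites form a fraction $O(L/n+n/N)$ of the ring. Since $(L/n)\ln n\to0$, we conclude that
$$
\limsup_{N\to\infty}\frac1N\sum_k\mathbb E\ln(1+|e_k|^2)=o(1),
$$
uniformly in $\sigma\le L^{-A}$.

Apply Lemma 8, with $U$ consisting of the input and the boundary phases, and let $\delta\to0$ last. Given $U$, the vector $Z^0$ is Gaussian. Lemma 7 therefore gives
$$
\frac1NH(u_{\rm out}|u_{\rm in})=\ln(\pi eN_a\sigma^2)+\ln\frac{LDg}{\sqrt3\,(1+D)}+o(1).
$$
The flow preserves white Gaussian laws, so $H(u_{\rm out})=N\ln\big(\pi e(D+N_a\sigma^2)\big)$ exactly. Subtracting proves (3). ∎

With $\mathrm{SNR}=D/(N_a\sigma^2)$, the rate in the regime of the theorem is
$$
R=\ln\mathrm{SNR}-\ln\frac{D^2L}{3\sqrt3}+\epsilon(D)+o(1)=\ln\frac{3\sqrt3}{N_a\sigma^2LD}+\epsilon(D)+o(1), \tag{19}
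$$
where $\epsilon(D)\to0$ as $D\to0$. For small $D$, doubling the input power on a sufficiently long and quiet link thus loses nearly one bit per sample. No receiver can recover this loss, since (19) is the mutual information with the full output field. In continuum units with bandwidth $B$, the lattice quantities $D$, $\sigma^2$ and $L$ scale as $B^{-1}$, $B^{-1}$ and $B^2$, so the leading term in (19) does not depend on the bandwidth.

The error term has not been shown to be uniform as $D\to0$, so (19) is not a theorem about the continuum NLSE. We have not optimized the exponent $A$. For the capacity, (3) is only a lower bound, since other inputs may do better. Finally, the proof uses the unitarity of $\mathcal C$ and the positivity of the weights in (c), and the corresponding problem for bright solitons remains open.
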